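# A CUBE-ROOT LAW FOR SCHEDULE-FREE SGD AND BATCH GROWTH ON SMOOTH WEAKLY CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schedule-Free SGD (SF-SGD) with constant averaging is known to find an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ samples. We ask how far this can be improved for $L$-smooth, $\mu$-weakly convex objectives with initial gap $\Delta$ and gradient variance $\sigma^2$. Our main result is a high-dimensional lower bound for every method whose steps combine past gradients with predetermined nonnegative weights of nondecreasing total. This class contains SF-SGD with constant or uniform averaging, and the output may be any average of the iterates. For small $\varepsilon$ and a fixed batch size, every such method needs $\Omega(L^{2/3}\max\{\mu,\varepsilon^2/\Delta\}^{1/3}\Delta\sigma^2\varepsilon^{-4})$ samples. Tuned constant averaging attains this bound at both its evaluation point and its gradient-location point. On convex objectives the optimal order in the class is therefore $\varepsilon^{-10/3}$, whereas the previously analyzed parameters require $\varepsilon^{-4}$ at any fixed batch size. For $\mu>0$ and small $\varepsilon$, we also determine the value of increasing the batch size. Growth by a factor $Q\le(L/\mu)^{2/3}$ reduces the optimal sample count by a factor $\Theta(Q)$, and one increase at a random time achieves this.

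## 1 INTRODUCTION

Schedule-Free SGD (Defazio et al., 2024), shown in Algorithm 1, uses averaging in place of learning-rate decay. It computes gradients at a *gradient-location point* $y_t$ and reports an *evaluation point* $x_t$.

> **Algorithm 1** Schedule-Free SGD
>
> **Require:** $x_0=z_0$, $\eta>0$, $\beta\in[0,1]$, batch sizes $b_t$, and $c_t=c\in(0,1]$ (constant averaging) or $c_t=1/(t+1)$ (uniform averaging)
>
> **for** $t=0,1,\dots$ **do**
> 1. $y_t:=(1-\beta)z_t+\beta x_t$
> 2. $z_{t+1}:=z_t-\eta\nabla f_{B_t}(y_t)$
> 3. $x_{t+1}:=(1-c_{t+1})x_t+c_{t+1}z_{t+1}$

For constant averaging and sufficiently small $\eta$, Anonymous (2026) obtains

$$\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^\star)}{c\eta T}+\frac{\sigma^2}{T}\sum_{t<T}\frac1{b_t},\tag{1}$$

and twice this bound at $y_t$. That work distinguishes three cases: (I) $c=1$, which is SGD; (II) $\beta=1$, which is the heavy-ball method; and (III) $c,\beta<1$, which is specific to SF-SGD. It also reports that increasing batch sizes beat fixed ones at equal sample budgets.

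Bound (1) shows no advantage for case (III). It also shows none for batch growth, because a constant batch size minimizes it for a given horizon and budget. On the full class of $L$-smooth functions, neither can improve the leading term, since every algorithm needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ samples (Arjevani et al., 2023).

That class lets the negative curvature be as large as the positive curvature. We give the negative curvature its own bound $\mu\le L$. Both advantages then appear, and we prove how large they can be.

### 1.1 Previous Works

Table 1 lists the closest results.

**Table 1:** Leading sample complexity as $\varepsilon\to0$. "No cooldown" denotes the class in Definition 1, and $Q\le(L/\mu)^{2/3}$ bounds the ratio between batch sizes.

| Ref. | Methods | Objective | Samples |
|---|---|---|---|
| Anonymous (2026) | Constant averaging | $L$-smooth | $O(\varepsilon^{-4})$ |
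| Chae & Kim (2026) | Uniform averaging, at $y_t$ | $L$-smooth | $O(\varepsilon^{-4})$ |
| Allen-Zhu (2018); Arjevani et al. (2023) | Unrestricted | $\mu>0$ | $\Theta(\mu\Delta\sigma^2\varepsilon^{-4})$ |
| Foster et al. (2019) | Unrestricted | Convex | $\tilde\Theta(\sigma^2\varepsilon^{-2})$ |
| **Corollary 1** | No cooldown, batch ratio $Q$ | $\mu>0$ | $\Theta(L^{2/3}\mu^{1/3}\Delta\sigma^2Q^{-1}\varepsilon^{-4})$ |
| **Corollary 1** | No cooldown, fixed batch | Convex | $\Theta((L\Delta)^{2/3}\sigma^2\varepsilon^{-10/3})$ |
| **Proposition 1** | Parameters of Anonymous (2026), fixed batch | Convex | $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ |

**Lower Bounds.** Drori & Shamir (2020) prove $\Omega(\varepsilon^{-4})$ bounds for SGD, including with aggregated outputs on nonconvex objectives. Arjevani & Shamir (2016) rule out acceleration of function values for time-invariant methods on smooth convex objectives. To our knowledge, the best earlier stationarity bounds covering our whole class are the unrestricted ones in Table 1. The one for $\mu>0$ follows by applying Arjevani et al. (2023) to $\mu$-smooth functions. At a fixed batch size, our bound exceeds them by a factor $(L/\mu)^{2/3}$ and by a polynomial in $1/\varepsilon$, respectively.

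**Convergence Rate.** The analyses of SF-SGD by Ahn et al. (2025), Brown et al. (2025), and Chae & Kim (2026) do not exploit $\mu\ll L$. Allen-Zhu (2018) and Foster et al. (2019) reach the unrestricted rates by repeatedly regularizing the objective. The factor $L^{2/3}\mu^{1/3}$ has appeared in upper bounds for variance-reduced methods (Allen-Zhu, 2017), which lie outside our class.

**Proof Techniques.** Our hard instance uses a maximum with a hidden coordinate (Nemirovski & Yudin, 1983), smoothing (Nesterov, 2005), and noise in fresh coordinates (Drori & Shamir, 2020). The new ingredient is a family of walls triggered by the method's own motion.

Our upper bound averages lower models, as estimate sequences do (Nesterov, 2004). It cancels inner products by the choice of Lyapunov coefficients, as in Brown et al. (2025) and Anonymous (2026). It also uses the Moreau-envelope argument of Davis & Drusvyatskiy (2019) and Mai & Johansson (2020). Separate final phases for reducing the gradient appear in Nesterov (2012) and Allen-Zhu (2018).

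### 1.2 Contributions

All results are worst-case statements under Assumption 1.

**(1)** We prove a lower bound for all nonnegative methods without cooldown. It allows time-varying weights, bounded adaptive batch sizes, and any output in the span of the observed gradients. A cooldown by a factor $\omega$ lowers the bound by at most that factor (Theorem 1).

**(2)** We match the bound up to an absolute constant using constant averaging, tuned with knowledge of the problem constants. This gives the exact order for fixed batches, and for batch ratios $Q\le\min\{(L/\mu)^{2/3},\mu\Delta/\varepsilon^2\}$ (Theorem 2 and Corollary 1).

**(3)** We show that, at a fixed batch size, the improvement is impossible for the heavy-ball method and throughout the parameter range of Anonymous (2026) (Proposition 1).

## 2 PROBLEM SETTING AND PRELIMINARIES

Norms are Euclidean, $[0:n]:=\{0,\dots,n\}$, and $r_+$ is the coordinatewise positive part. In formal statements and proofs, $\lesssim$, $O$, and $\Theta$ hide only absolute constants.

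**Assumption 1.**

- (A1) $f\in C^1(\mathbb R^d)$ and $f(x_0)-f^\star\le\Delta$, where $f^\star:=\inf f$.
- (A2) $\nabla f$ is $L$-Lipschitz.
- (A3) Each independent sample gives an unbiased gradient estimate with variance at most $\sigma^2$.
- (A4) $f+\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in[0,L]$.

For $\mu=L$, (A4) follows from (A2). Write $g_t:=\nabla f(y_t)$, let $\hat g_t:=\nabla f_{B_t}(y_t)$ be the mean of $b_t$ sampled gradients, and put $\xi_t:=\hat g_t-g_t$. A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. Define

$$K:=\frac{L\Delta}{\varepsilon^2},\qquad \Gamma:=\frac{L^{2/3}\max\{\mu,\varepsilon^2/\Delta\}^{1/3}\Delta}{\varepsilon^2}=\max\{K(\mu/L)^{1/3},K^{2/3}\}.$$

**Definition 1.** A *nonnegative method* starts at $y_0=x_0$ and iterates

$$y_{t+1}=y_t-\sum_{k=0}^tH_{t,k}\hat g_k$$

with predetermined scalars $H_{t,k}\ge0$. After $T$ steps it may output any point of $x_0+\operatorname{span}\{\hat g_0,\dots,\hat g_{T-1}\}$. Its *effective learning rate* is $\alpha_t:=\sum_kH_{t,k}$. It has *cooldown factor* $\omega\ge1$ if $\alpha_k\le\omega\alpha_t$ for all $k\le t$, and it has *no cooldown* if $\omega=1$.

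Algorithm 1 is a nonnegative method. Indeed, $z_{t+1}-x_{t+1}=(1-c_{t+1})(z_t-x_t-\eta\hat g_t)$ and

$$y_{t+1}-y_t=-(1-\beta)\eta\hat g_t+\beta c_{t+1}(z_t-x_t-\eta\hat g_t).$$

Feeding in a constant gradient gives $\alpha_t=\eta(1-\beta(1-c)^{t+1})$ for constant averaging and $\alpha_t=\eta(1-\beta/2)$ for uniform averaging. Neither has a cooldown. The same holds for every time-invariant rule $H_{t,k}=h_{t-k}\ge0$.

## 3 MAIN RESULT

**Lower bound.** We first build a function that can hide its stationary points. Let

$$\mathcal K:=\{(\pi,\pi',\pi''):\ \pi\ge0,\ \pi''\ge0,\ \|(\pi,\pi')\|+\pi''\le1\},\qquad \Psi(\zeta):=\max_{\Pi\in\mathcal K}\Big\{\langle\Pi,\zeta\rangle-\tfrac12\|\Pi\|^2\Big\},$$

where $\pi,\pi'$ are vectors and $\pi''$ is a scalar. Appendix A.2 proves the following.

**Lemma 1.** *The function $\Psi$ is nonnegative, convex, and $1$-smooth, and $\nabla\Psi\in\mathcal K$. With $\nu:=\|(r_+,v)\|$, we have $\Psi(r,v,1)\le\max\{1,\nu\}$ and*

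$$\nabla\Psi(r,v,1)=\Big(\frac{r_+}{\max\{2,\nu\}},\ \frac{v}{\max\{2,\nu\}},\ (1-\nu/2)_+\Big).$$

*In particular, $\|\nabla\Psi(r,v,1)\|^2\ge1/2$, and the last entry vanishes when $\nu\ge2$.*

If $\nu\ge2$ at every query, the method never leaves a hyperplane on which all gradients are large. Appendix A.3 constructs an objective that enforces this.

**Theorem 1** (Lower bound for nonnegative methods). *Let $\Gamma\ge15000$. Consider a nonnegative method with cooldown factor $\omega$ whose batch sizes, possibly random or adaptive, are at most $b$. Let*

$$T\le\frac{\Gamma}{15000\,\omega}\max\Big\{1,\frac{\sigma^2}{36\,b\,\varepsilon^2}\Big\}.$$

*Then, in some dimension, there is a finite-sum problem satisfying Assumption 1 such that, with probability at least $0.9$,*

$$\|\nabla f(x)\|^2\ge2\varepsilon^2\quad\text{for all }x\in x_0+\operatorname{span}\{\hat g_0,\dots,\hat g_{T-1}\}.\tag{2}$$

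The component functions differ from $f$ only by linear terms, so the noise is additive. The theorem also has content without noise. For $\mu=\sigma=0$, it says that nonnegative methods without cooldown cannot beat order $L\Delta/T^{3/2}$ in squared gradient norm.

**Upper bound.** Put $\theta:=1-\beta$ and consider constant averaging with

$$0<\theta\le\frac1{16},\qquad \theta L\eta\le\frac1{25},\qquad c=\theta^2L\eta,\qquad \mu\le\frac{\theta^3L}{128}.\tag{3}$$

The last condition can always be arranged by enlarging $L$ by an absolute factor. Starting from $m_{-1}=\bar g_{-1}=0$ and $\ell_{-1}\equiv f^\star$, define

$$m_t:=(1-c)m_{t-1}+c\hat g_t,\qquad \bar g_t:=(1-\tfrac c2)\bar g_{t-1}+\tfrac c2g_t,$$

$$\ell_t(v):=(1-\tfrac c2)\ell_{t-1}(v)+\tfrac c2\big\{f(y_t)+\langle g_t,v-y_t\rangle-\mu\|v-y_t\|^2\big\}.$$

By (A4), $\ell_t\le f$. Our Lyapunov function measures $f$ against this lower model:

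$$W_t:=\frac{(f-\ell_t)(x_t)+(f-\ell_t)(y_t)}{1-c/2}+\frac{2\eta}{c}\|\bar g_t\|^2+\Lambda\|m_t-\bar g_t\|^2,\qquad\Lambda:=\frac{(1+\beta)\eta}{(1-c)c}.\tag{4}$$

Let $U_t:=W_t+\frac14\ell_{t-1}(x_t)$ and $\mathcal G_t:=\|\nabla f(x_t)\|^2+\|\nabla f(y_t)\|^2$. The descent lemma is proved in Appendix A.4.

**Lemma 2.** *Suppose that Assumption 1 and (3) hold and that the batch sizes are deterministic. For $t\ge1$, with $N_t:=c\eta\sigma^2(7/b_{t-1}+4/b_t)$,*

$$\text{(i)}\quad\mathbb EW_t\le\Big(1+\frac{\theta c}2\Big)\mathbb EW_{t-1}-\frac{\theta\eta}{16}\mathbb E\mathcal G_t+N_t,$$

$$\text{(ii)}\quad\mathbb EU_t\le\mathbb EU_{t-1}-\frac c{32}\mathbb EW_{t-1}-\frac{\theta\eta}{16}\mathbb E\mathcal G_t+N_t.$$

Part (ii) makes $W_t$ small at a typical time. Part (i) turns a small $W_t$ into small gradients over the next $1/(\theta c)$ steps. Appendix A.5 combines the two.

**Theorem 2** (Convergence rate with one batch increase). *Suppose that Assumption 1 and (3) hold. Let $J:=\lceil1/(\theta c)\rceil$, $T\ge1$, and $b\ge b_0$. Independently of each other and of the data, draw $t_0\in[0:T-1]$ and $j_1,j_2\in[0:J-1]$ uniformly. Run Algorithm 1 with $b_t=b_0$ for $t\le t_0$ and $b_t=b$ afterwards, and stop at $\hat t:=t_0+j_1+j_2+1$. Then at most $b_0T+2bJ$ samples are used, and*

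$$\mathbb E\big[\|\nabla f(x_{\hat t})\|^2+\|\nabla f(y_{\hat t})\|^2\big]\lesssim\frac{\Delta}{\eta T}+(1-\beta)L\eta\sigma^2\Big(\frac1b+\frac{(1-\beta)^2}{b_0}\Big).$$

For $b=b_0$, this combines the optimization term of SGD at step size $\eta$ with the noise term of SGD at step size $(1-\beta)\eta$. Before the switch, the batch can be smaller by a factor $(1-\beta)^{-2}$ without changing the order of the bound. Appendix A.6 shows that the two theorems match.

**Corollary 1** (Exact sample complexity). *Let $\Gamma\ge15000$ and $b_0,Q\in\mathbb N$. Suppose that $Q=1$, or that $\mu>0$ and $Q\le\min\{(L/\mu)^{2/3},\mu\Delta/\varepsilon^2\}$. Consider nonnegative methods with no cooldown and with $b_t\in[b_0,Qb_0]$. The least sample budget with which such a method outputs an $\varepsilon$-stationary point on every problem satisfying Assumption 1 is*

$$\Theta\Big(\Gamma\max\Big\{b_0,\frac{\sigma^2}{Q\varepsilon^2}\Big\}\Big).$$

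*Constant averaging attains it at both $x_{\hat t}$ and $y_{\hat t}$, with $1-\beta=\frac1{16}\max\{\mu/L,1/K\}^{1/3}$.*

For fixed $\mu,\sigma>0$ and small $\varepsilon$, batch growth of order $(L/\mu)^{2/3}$ is thus necessary and sufficient for this class to reach the unrestricted optimum $\mu\Delta\sigma^2\varepsilon^{-4}$.

For convex objectives, Appendix A.6 also shows that one increase gives $O(K^{4/5}+K^{2/5}\sigma^2/\varepsilon^2)$ samples. This is of order $\varepsilon^{-14/5}$, polynomially better than any fixed batch size allows.

**Why is case (III) needed?** The tuning (3) has $L\eta=c/\theta^2$, far above the range allowed by Anonymous (2026). The next proposition, proved in Appendix A.7, shows that one must leave that range.

**Proposition 1.** *Let $K\ge48$, and run Algorithm 1 with constant $c$ and fixed batch size $b$.*

*(i) Suppose that $L\eta\le3$ or $b\le\sigma^2/(36\varepsilon^2)$. Put $\chi:=\max\{1-\beta,\min\{1,\sqrt{c/(L\eta)}\}\}$. If $bT\le\chi L\Delta\sigma^2/(7000\varepsilon^4)$, then (2) holds with probability at least $0.9$ on some convex problem satisfying Assumption 1.*

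*(ii) Suppose that $\beta=1$. There is a convex problem in $\mathbb R^2$ satisfying Assumption 1 on which $x_t=y_t$ is $\varepsilon$-stationary only if $bt\ge L\Delta\sigma^2/(336\varepsilon^4)$.*

For $\beta<1$, the learning rates of Anonymous (2026) satisfy $L\eta<c$, so (i) applies with $\chi=1$. For $\beta=1$, (ii) applies. We also have $\chi=1$ for $\beta=0$. This includes case (I), where the iterates do not depend on $\beta$.

**Where does the cube root come from?** The following picture motivates the construction. Take $L=\varepsilon=1$ and no noise. On a slope $s$, a method with effective learning rate $\alpha$ advances by $V=\alpha s$ per step. We place a new oblique wall at every distance $V$, so that the gradient has norm about $1$ at every query.

A group of $m$ walls pushes back with force at most about $\sqrt m/V$. The method therefore keeps moving if $\alpha s^2\gtrsim\sqrt m$, which costs about $\sqrt m$ in objective value per step, however large $\alpha$ is. Convexity keeps all walls in play, so $m\approx T$ and $T^{3/2}\approx\Delta$. Negative curvature can flatten a wall after $m\approx\mu^{-2/3}$ steps, which gives $T\approx\mu^{1/3}\Delta$.

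## 4 CONCLUSION AND FUTURE WORK

For $\mu>0$, small $\varepsilon$, and a fixed batch size, tuned constant averaging replaces $L$ in the classical sample complexity by $L^{2/3}\mu^{1/3}$. No nonnegative method without cooldown does better. Batch growth by a factor $Q\le(L/\mu)^{2/3}$ gains a further factor of order exactly $Q$.

The hard instance depends on the method's effective learning rates, and its dimension grows with the sample budget. The lower bound does not cover negative weights, weight decay, or adaptive preconditioning. For convex objectives with a growing batch ratio, our upper and lower bounds do not match. Closing that gap and attaining Corollary 1 without knowing the problem constants remain open.

## A PROOFS

### A.1 Useful Lemma

The notation here is used in A.4–A.6. Assume (3), and set

$$\rho:=1-c,\qquad p:=c/2,\qquad a:=\theta\eta,\qquad q:=La,\qquad\tau:=\theta\rho/c.$$

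Then $q\le1/25$, $c=\theta q$, $c\eta=qa$, $\eta/c\le\Lambda\le4\eta/c$, and $\mu\eta^2/c\le a/128$. Define

$$D(v,v'):=f(v)-f(v')-\langle\nabla f(v'),v-v'\rangle+\mu\|v-v'\|^2,$$

$$B_t:=f-\ell_t,\qquad S_t(v):=\sum_{k=0}^tp(1-p)^{t-k}\|v-y_k\|^2.$$

By (A2) and (A3), the iterates have finite second moments, so the expectations below are finite.

**Lemma 3.** *The following hold.*

*(i) $z_t-x_t=-(\eta\rho/c)m_{t-1}$. For $t\ge1$,*

$$x_t-x_{t-1}=-\eta m_{t-1},\qquad y_t-y_{t-1}=-\beta\eta m_{t-1}-a\hat g_{t-1},\qquad y_t-x_t=\tau(x_t-x_{t-1}).$$

*(ii) $D(v,v')\ge\max\{\frac\mu2\|v-v'\|^2,\ \frac1{8L}\|\nabla f(v)-\nabla f(v')\|^2\}$.*

*(iii) $B_t=(1-p)B_{t-1}+pD(\cdot,y_t)\ge\frac\mu2S_t$, and $\ell_t+\mu S_t$ is affine with gradient $\bar g_t$.*

*(iv) Let $(v_t)$ be $(x_t)$ or $(y_t)$. Let $\delta:=v_{t+1}-v_t$, and let $\bar\delta$ be its conditional mean given the samples before step $t$. Then*

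$$\big|\mathbb E[\ell_t(v_{t+1})-\ell_t(v_t)-\langle\bar g_t,\delta\rangle]\big|\le\mathbb E\Big[\frac p2B_t(v_t)+\frac{8\mu}c\|\bar\delta\|^2+\mu\|\delta\|^2\Big].$$

*Proof.* (i) The first identity follows by induction from $z_{t+1}-x_{t+1}=\rho(z_t-x_t-\eta\hat g_t)$. Substituting it into Algorithm 1 gives the others.

(ii) The first bound is (A4). The function $f+\frac\mu2\|\cdot\|^2$ is convex and $2L$-smooth. Hence, with $\delta:=v-v'$,

$$D(v,v')-\frac\mu2\|\delta\|^2\ge\frac{\|\nabla f(v)-\nabla f(v')+\mu\delta\|^2}{4L}\ge\frac{\|\nabla f(v)-\nabla f(v')\|^2}{8L}-\frac{\mu^2}{4L}\|\delta\|^2.$$

Now use $\mu\le L$.

(iii) This follows from the definitions, (ii), and $B_{-1}\ge0$.

(iv) The weights in $S_t$ sum to some $w\le1$. Thus $S_t(v_t+\delta)-S_t(v_t)=2\langle s,\delta\rangle+w\|\delta\|^2$, where $s$ is determined before step $t$ and $\|s\|^2\le S_t(v_t)$. In expectation we may replace $\delta$ by $\bar\delta$ in the inner product. Young's inequality gives

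$$2\mu|\langle s,\bar\delta\rangle|\le\frac{\mu p}4S_t(v_t)+\frac{4\mu}p\|\bar\delta\|^2,$$

and (iii) completes the proof. □

### A.2 Proof of Lemma 1

The function $\Psi$ is the conjugate of a $1$-strongly convex function with compact domain $\mathcal K\ni0$. It is therefore convex and $1$-smooth, and its gradient is the maximizer. Taking $\Pi=0$ shows $\Psi\ge0$.

Fix $\varrho:=\|(\pi,\pi')\|$. The term $\langle\pi,r\rangle+\langle\pi',v\rangle$ is at most $\varrho\nu$, with equality in the direction of $(r_+,v)$. The term $\pi''-(\pi'')^2/2$ increases on $[0,1]$, so the best choice is $\pi''=1-\varrho$.

It remains to maximize $\varrho\nu+\frac12-\varrho^2$ over $[0,1]$, which gives $\varrho=\min\{1,\nu/2\}$. This proves the gradient formula. Finally, $\Psi\le\varrho\nu+1-\varrho\le\max\{1,\nu\}$ and $\varrho^2+(1-\varrho)^2\ge1/2$. □

### A.3 Proof of Theorem 1

The notation of this proof is independent of A.1.

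**Step 1: Normalization.** Take $x_0=0$. We construct $f$ and use $\frac{12\varepsilon^2}Lf(\frac L{6\varepsilon}\,\cdot)$ as the actual objective. This multiplies gradients by $2\varepsilon$ and curvatures by $L/3$. In the normalized variables, the weights are $LH_{t,k}/3$, which we again call $H_{t,k}$, and the noise level is $\tilde\sigma:=\sigma/(2\varepsilon)$.

It suffices to make $f$ nonnegative, $3$-smooth, and $(3\mu/L)$-weakly convex, with $f(0)\le K/12$ and with $\|\nabla f\|^2\ge1/2$ on the span. Put

$$n:=1+\Big\lfloor\frac{\tilde\sigma^2}{9b}\Big\rfloor,\qquad M:=\frac\Gamma{15000},\qquad m:=\min\{M,(L/\mu)^{2/3}\},\qquad P:=208\sqrt m,$$

with $L/0:=\infty$. Then $M\ge m\ge1$ and $\omega T/n\le M$. Considering the two possible values of $\Gamma$ gives $M\sqrt m\le K/15000$.

Let $\Sigma_t:=\sum_{r<t}\alpha_r$. For $n\le t\le T$, let $\delta_t:=\Sigma_t-\Sigma_{t-n}$. The cooldown condition gives

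$$\alpha_r\le\omega\delta_t/n\quad(r<t-n),\qquad\text{and hence}\qquad\Sigma_t\le M\delta_t.\tag{5}$$

**Step 2: The instance.** For $i\ge0$, let

$$\mathcal T_i:=\{t:\ n\le t\le T,\ 2^iP\le\delta_t<2^{i+1}P\}.$$

For each of the finitely many $i$ with $\mathcal T_i\ne\emptyset$, introduce a coordinate $u_i$ and set

$$t_i:=\max\mathcal T_i,\qquad s_i:=2^{-i/2},\qquad V_i:=2^{i/2}P/8,\qquad E_i:=s_i\Sigma_{t_i-n},$$

$$\psi_i(u):=\int_u^\infty\min\{s_i,(E_i+s_i-u')_+\}\,du'.$$

The function $\psi_i$ is nonnegative, convex, and $1$-smooth. Its derivative lies in $[-s_i,0]$ and equals $-s_i$ on $(-\infty,E_i]$.

Define a profile $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(r)=3\quad\text{if }m=M,\qquad\qquad\varphi'(r)=6(1-|r|/m)_+\quad\text{if }m<M.$$

In both cases $\varphi$ is nondecreasing and $\varphi(1)\ge3$. The vector of walls $\gamma(u)$ has a constant entry $\gamma_0:=PM+2$ and the entries

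$$\gamma_{i,j}(u):=\varphi(u_i/V_i-j),\qquad j\in[0:\lceil E_i/V_i\rceil].$$

Let $w$ have one coordinate per wall, let $v\in\mathbb R^{d_v}$, and let $e\in\mathbb R$. Define

$$f(u,w,v,e):=\sum_i\psi_i(u_i)+\Psi(\gamma(u)-w,\ v,\ 1-e).\tag{6}$$

The components are the $2d_v$ functions $f\pm\tilde\sigma v_j$, sampled uniformly. The variance is $\tilde\sigma^2$. Choose $d_v\ge10(bT)^2$. With probability at least $0.9$, no index $j$ is sampled twice in the first $T$ steps. We work on this event.

**Step 3: The assumptions hold.** By (5), $E_i/V_i=8\Sigma_{t_i-n}/(2^iP)\le16M$. Hence at most $18M$ walls depend on $u_i$. If $m<M$, at most $2m+1\le3m$ of them have a nonzero derivative at any point. In both cases,

$$\|\partial_{u_i}\gamma\|\le13\sqrt m/V_i=s_i/2.\tag{7}$$

The columns of the Jacobian $\gamma'$ have disjoint supports, so $\|\gamma'\|\le1/2$. Let $\mu'$ be the Lipschitz constant of $\gamma'$ in operator norm. If $m=M$, then $\mu'=0$. Otherwise, $|\varphi''|\le6/m$ almost everywhere and $V_i\ge26\sqrt m$, so

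$$\mu'\le\max_i\frac{6\sqrt{3m}}{mV_i^2}\le\frac12m^{-3/2}=\frac\mu{2L}.$$

The inner map in (6) has a $\mu'$-Lipschitz Jacobian of squared norm at most $5/4$. Since $\Psi$ is convex, $1$-Lipschitz, and $1$-smooth, the composition is $\mu'$-weakly convex and $(5/4+\mu')$-smooth. Adding the $\psi_i$ gives the required curvature bounds.

For the initial gap, note that $\psi_i(0)=s_iE_i+s_i^2/2$ and

$$\sum_is_iE_i=\sum_{r<T}\ \sum_{i:\,r<t_i-n}2^{-i}\alpha_r.$$

By (5), each term of the inner sum is at most $2\omega P/n$. These terms decrease geometrically in $i$, so the double sum is at most $4\omega PT/n\le4PM$. Also, $\sum_is_i^2/2\le1$ and $\gamma_{i,j}(0)\le0$. Lemma 1 now gives

$$f(0)\le4PM+1+(PM+2)\le6PM=1248M\sqrt m\le K/12.$$

**Step 4: The method never leaves $\{e=0\}$.** Write $y_t=(u(t),w(t),v(t),e(t))$. Let $(\pi(t),\pi'(t),\pi''(t))$ be the value of $\nabla\Psi$ in (6) at $y_t$. With $\kappa_{t,k}:=\sum_{r=k}^{t-1}H_{r,k}\ge0$,

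$$y_t=-\sum_{k<t}\kappa_{t,k}\hat g_k,\qquad\sum_{k<t}\kappa_{t,k}=\Sigma_t,\qquad w(t)=\sum_{k<t}\kappa_{t,k}\pi(k)\ge0.$$

Let $I_t:=\{k\ge0:t-n<k<t\}$ and $R_t:=\sum_{k\in I_t}\kappa_{t,k}$. Suppose inductively that $t\le T$ and $e(k)=0$ for $k\le t$. We show that

$$\nu_t:=\big\|\big((\gamma(u(t))-w(t))_+,\ v(t)\big)\big\|\ge2.$$

*Case A: $R_t\ge1$.* Here $n\ge2$. Let $\mathcal S$ be the set of indices sampled during $I_t$. By Lemma 1, a coordinate of $v$ and the corresponding coordinate of $\pi'$ remain zero until after that index is sampled. Therefore

$$v(t)|_{\mathcal S}=-\sum_{k\in I_t}\kappa_{t,k}\big(\pi'(k)|_{\mathcal S}+\xi_k\big).$$

The $\xi_k$ are orthogonal and satisfy $\|\xi_k\|^2=\tilde\sigma^2/b_k\ge9(n-1)$. Since $|I_t|\le n-1$, the Cauchy–Schwarz inequality gives $\|\sum_{k\in I_t}\kappa_{t,k}\xi_k\|\ge3R_t$. As $\|\pi'(k)\|\le1$, we obtain $\|v(t)\|\ge2R_t\ge2$.

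*Case B: $\Sigma_t\le PM$.* Then $w_0(t)\le\Sigma_t$, so $\gamma_0-w_0(t)\ge2$.

*Case C: $R_t<1$ and $\Sigma_t>PM$.* We have $t\ge n$, since otherwise $R_t=\Sigma_t>1$. By (5), $\delta_t>P$, so $t\in\mathcal T_i$ for some $i$. From (7), $\pi\ge0$, and $\varphi'\ge0$, we get

$$-s_i\le\partial_{u_i}f\le s_i/2\quad\text{everywhere},\qquad\partial_{u_i}f\le-s_i/2\quad\text{if }u_i\le E_i.$$

For $k\le t-n$, it follows that $u_i(k)\le s_i\Sigma_k\le E_i$ and hence $\partial_{u_i}f(y_k)\le-s_i/2$. In particular, $u_i$ is nondecreasing up to time $t-n$.

The last $n$ steps place total weight $\delta_t$ on gradients. Of this weight, exactly $R_t$ falls on indices in $I_t$. Thus

$$u_i(t)-u_i(t-n)\ge\frac{s_i}2(\delta_t-2R_t)\ge\frac{s_i\delta_t}4\ge2V_i.$$

Take $j:=\lceil u_i(t-n)/V_i\rceil$, which is a valid wall index. For $k\le t-n$, we have $\gamma_{i,j}(u(k))\le0\le w_{i,j}(k)$, so $\pi_{i,j}(k)=0$. Hence $w_{i,j}(t)\le R_t<1$. On the other hand, $\gamma_{i,j}(u(t))\ge\varphi(1)\ge3$. This gives $\nu_t\ge2$.

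In every case, Lemma 1 gives $\partial_ef(y_t)=0$, which completes the induction. All observed gradients therefore lie in $\{e=0\}$. At any point of this hyperplane, the $(w,v,e)$-part of $\nabla f$ has the same norm as $\nabla\Psi$. Its square is at least $1/2$ by Lemma 1. □

### A.4 Proof of Lemma 2

Let $A_t$ be the first term of (4), and let $d_t:=m_t-\bar g_t$. Fix $t\ge1$ and abbreviate

$$\bar g:=\bar g_{t-1},\quad d:=d_{t-1},\quad u:=g_t-\bar g_{t-1},\quad r:=g_t-g_{t-1},\quad e:=\nabla f(x_t)-g_t,$$

$$\delta_x:=x_t-x_{t-1},\qquad\delta_y:=y_t-y_{t-1},\qquad\sigma_k^2:=\sigma^2/b_k.$$

**Step 1: The model gaps.** Lemma 3(iii) gives

$$A_t=B_{t-1}(x_t)+B_{t-1}(y_t)+\frac p{1-p}D(x_t,y_t).\tag{8}$$

For $v\in\{x,y\}$,

$$f(v_t)-f(v_{t-1})=\langle\nabla f(v_t),\delta_v\rangle-D(v_{t-1},v_t)+\mu\|\delta_v\|^2.$$

Since $y_t-x_t=\tau\delta_x$ and $1/\tau\ge q\ge p/(1-p)$, Lemma 3(ii) gives

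$$\begin{aligned}\langle e,\delta_x\rangle&=-\frac{D(x_t,y_t)+D(y_t,x_t)}\tau+2\mu\tau\|\delta_x\|^2\\&\le-\frac p{1-p}D(x_t,y_t)-\frac a8\|e\|^2+\frac{2\mu}c\|\delta_x\|^2.\end{aligned}$$

Combine these relations with Lemma 3(iv) and $(1+p/2)(1-p)\le1-c/4$. Drop $-D(x_{t-1},x_t)$, and use $D(y_{t-1},y_t)\ge\|r\|^2/(8L)$. The result is

$$\mathbb EA_t\le\mathbb E\Big[\Big(1-\frac c4\Big)A_{t-1}+\langle u,\delta_x+\delta_y\rangle-\frac a8\|e\|^2-\frac{\|r\|^2}{8L}\Big]+\mathcal E,\tag{9}$$

where

$$\mathcal E:=\mathbb E\Big[\frac{8\mu}c(\|\bar\delta_x\|^2+\|\bar\delta_y\|^2)+2\mu(\|\delta_x\|^2+\|\delta_y\|^2)+\frac{2\mu}c\|\delta_x\|^2\Big].$$

**Step 2: The error from negative curvature.** By Lemma 3(i) and Jensen's inequality,

$$\mathbb E\|\bar\delta_x\|^2\le\mathbb E\|\delta_x\|^2=\eta^2\mathbb E\|m_{t-1}\|^2,\qquad\mathbb E\|\bar\delta_y\|^2\le\eta^2\mathbb E[\|m_{t-1}\|^2+\theta\|g_{t-1}\|^2].$$

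Moreover, $\delta_y-\bar\delta_y=-\eta(\theta+\beta c)\xi_{t-1}$, and $\eta(\theta+\beta c)\le2a$. Using $m_{t-1}=\bar g+d$ and $g_{t-1}=\bar g+u-r$, we get

$$\begin{aligned}\mathcal E&\le\frac a{128}\mathbb E[22\|m_{t-1}\|^2+10\theta\|g_{t-1}\|^2]+8\mu a^2\sigma_{t-1}^2\\&\le\mathbb E\Big[\frac a2(\|\bar g\|^2+\|d\|^2)+\frac a{64}(\|u\|^2+\|r\|^2)\Big]+qa\sigma_{t-1}^2.\end{aligned}\tag{10}$$

**Step 3: The inner product.** Lemma 3(i) gives

$$\delta_x+\delta_y=-2\eta\bar g-(1+\beta)\eta d-a(u-r+\xi_{t-1}).$$

The vector $u-r$ is determined before step $t-1$, so $\mathbb E\langle u,\xi_{t-1}\rangle=\mathbb E\langle r,\xi_{t-1}\rangle$. Apply $a|\langle r,\zeta\rangle|\le\|r\|^2/(24L)+6qa\|\zeta\|^2$ to $\zeta=u$ and to $\zeta=\xi_{t-1}$:

$$\mathbb E\langle u,\delta_x+\delta_y\rangle\le\mathbb E\Big[-2\eta\langle u,\bar g\rangle-(1+\beta)\eta\langle u,d\rangle-a(1-6q)\|u\|^2+\frac{\|r\|^2}{12L}\Big]+6qa\sigma_{t-1}^2.\tag{11}$$

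We have $\bar g_t=\bar g+pu$ and $d_t=\rho d+pu+c\xi_t$. Therefore

$$\frac{2\eta}c(\|\bar g_t\|^2-\|\bar g\|^2)=2\eta\langle u,\bar g\rangle+\frac{qa}2\|u\|^2,\tag{12}$$

$$\Lambda\,\mathbb E[\|d_t\|^2-\|d\|^2]\le\mathbb E\big[-c\Lambda\|d\|^2+(1+\beta)\eta\langle u,d\rangle+qa\|u\|^2\big]+4qa\sigma_t^2.\tag{13}$$

**Step 4: Part (i).** Combine (9)–(13). The inner products cancel, and the coefficient of $\|r\|^2$ is negative. The coefficient of $\|u\|^2$ is $-a(1-7.5q-1/64)\le-a/2$. Since $\mathcal G_t\le6\|u\|^2+6\|\bar g\|^2+2\|e\|^2$ and $a\le c\Lambda$,

$$\mathbb EW_t\le\mathbb E\Big[W_{t-1}-\frac c4A_{t-1}-\frac c2\Lambda\|d\|^2+a\|\bar g\|^2-\frac a{16}\mathcal G_t\Big]+N_t.\tag{14}$$

Part (i) follows from $a\|\bar g\|^2\le(\theta c/2)W_{t-1}$.

**Step 5: Part (ii).** By Lemma 3(iii) and (8),

$$\ell_{t-1}(x_{t-1})-\ell_{t-2}(x_{t-1})\le pB_{t-2}(x_{t-1})\le pA_{t-1}.$$

Lemma 3(iv) and the identity $-2\langle\bar g,m_{t-1}\rangle=\|d\|^2-\|\bar g\|^2-\|m_{t-1}\|^2$ then give

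$$\begin{aligned}\mathbb E[\ell_{t-1}(x_t)-\ell_{t-2}(x_{t-1})]&\le\mathbb E\Big[\frac{3c}4A_{t-1}-\eta\langle\bar g,m_{t-1}\rangle+\frac{9a}{128}\|m_{t-1}\|^2\Big]\\&\le\mathbb E\Big[\frac{3c}4A_{t-1}+\frac\eta2\|d\|^2-\frac\eta2\|\bar g\|^2\Big].\end{aligned}$$

Add one quarter of this to (14). Because $a\le\eta/16$ and $\eta\le c\Lambda$, the terms in $A_{t-1}$, $d$, and $\bar g$ total at most

$$-\frac c{16}A_{t-1}-\frac{3c}8\Lambda\|d\|^2-\frac\eta{16}\|\bar g\|^2\le-\frac c{32}W_{t-1}.\qquad\square$$

### A.5 Proof of Theorem 2

Let $\lambda:=32\eta J$ and $f_\lambda(z):=\min_v\{f(v)+\|v-z\|^2/(2\lambda)\}$. Since $1\le\theta cJ\le2$, condition (3) gives $\mu\le1/(2\lambda)$. Set $W_{-1}:=0$. From (4), (8), and Lemma 3(i),

$$\eta\|m_t\|^2\le2cW_t,\qquad\frac{\|z_t-x_t\|^2}\lambda\le W_{t-1},\qquad U_t\ge\frac34W_t+\frac14f(x_t).\tag{15}$$

**Step 1: Before the switch.** First consider the run that always uses batch size $b_0$. Put $\Xi:=\Delta+Tc\eta\sigma^2/b_0$. Since $\|g_0\|^2\le2L\Delta$, we have $\mathbb EW_0\le3\Delta+4c\eta\sigma^2/b_0$. Also $U_0=W_0+f^\star/4$. Summing Lemma 2(ii) and using (15) gives

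$$\max_{t\le T}\mathbb EW_t+c\sum_{t<T}\mathbb EW_t+a\sum_{t<T}\mathbb E\|g_t\|^2\lesssim\Xi.\tag{16}$$

Let $v$ attain $f_\lambda(z_t)$. Using the same point for $f_\lambda(z_{t+1})$ yields

$$\frac\lambda\eta\,\mathbb E[f_\lambda(z_{t+1})-f_\lambda(z_t)]\le\mathbb E\Big[\langle g_t,v-y_t\rangle+\langle g_t,y_t-z_t\rangle+\frac\eta2\|\hat g_t\|^2\Big].$$

By (A4), $\mu\le1/(2\lambda)$, and (15),

$$\langle g_t,v-y_t\rangle\le f(v)-f(y_t)+\mu\|v-z_t\|^2+\mu\|z_t-y_t\|^2\le f_\lambda(z_t)-f(y_t)+W_{t-1}.$$

Since $y_t-z_t=(\beta\eta\rho/c)m_{t-1}$, expanding $\|m_t\|^2$ gives

$$\mathbb E\Big[\langle g_t,y_t-z_t\rangle+\frac\eta2\|\hat g_t\|^2\Big]=\mathbb E\Big[\frac{\beta\eta}{2c^2}(\|m_t\|^2-\rho^2\|m_{t-1}\|^2)+\frac a2\|\hat g_t\|^2\Big].$$

By (15) and (16), the sum of the right side over $t<T$ is at most

$$\mathbb E\Big[\frac\eta{2c^2}\|m_{T-1}\|^2+\frac\eta c\sum_{t<T}\|m_t\|^2+\frac a2\sum_{t<T}\|g_t\|^2\Big]+\frac{aT\sigma^2}{2b_0}\lesssim\frac\Xi c.$$

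Telescoping, with $f^\star\le f_\lambda\le f$, now gives

$$\sum_{t<T}\mathbb E[f(y_t)-f_\lambda(z_t)]\lesssim J\Delta+\Xi/c.\tag{17}$$

Next, Lemma 3(iii), (8), and (15) give

$$\begin{aligned}\ell_{t-1}(x_t)&\le\ell_{t-1}(y_t)+\mu S_{t-1}(y_t)+\langle\bar g_{t-1},x_t-y_t\rangle\\&\le f(y_t)+B_{t-1}(y_t)+\tau\eta\|\bar g_{t-1}\|\|m_{t-1}\|\le f(y_t)+W_t+W_{t-1}.\end{aligned}$$

Define $Z_t:=U_t-\frac14f_\lambda(z_t)+\frac14W_{t-1}$. The variable $Z_{t_0}$ depends only on steps up to $t_0$, where the actual run uses batch size $b_0$. Hence (16), (17), and $1/c\le J$ imply

$$\mathbb EZ_{t_0}\lesssim\frac{J\Delta}T+\frac{\eta\sigma^2}{b_0}.\tag{18}$$

**Step 2: After the switch.** Condition on $t_0$, so that Lemma 2 applies. Any $J$ consecutive terms $N_t$ with $t>t_0$ sum to at most

$$\mathcal N:=c\eta\sigma^2(7/b_0+11J/b).$$

Let $I:=\{t_0,\dots,t_0+J-1\}$. The definition of $f_\lambda$, Lemma 3(i), and (15) give

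$$\begin{aligned}4U_{t_0+J}\ge f(x_{t_0+J})&\ge f_\lambda(z_{t_0})-\frac{\|x_{t_0}-z_{t_0}\|^2}\lambda-\frac{\eta^2J}\lambda\sum_{t\in I}\|m_t\|^2\\&\ge f_\lambda(z_{t_0})-W_{t_0-1}-\frac c{16}\sum_{t\in I}W_t.\end{aligned}$$

Sum Lemma 2(ii) from $t_0+1$ to $t_0+J$, insert this bound, and average over $t_0$. With $t_1:=t_0+j_1$, we obtain

$$\frac{cJ}{64}\,\mathbb EW_{t_1}\le\mathbb EZ_{t_0}+\mathcal N.\tag{19}$$

**Step 3: The output.** Condition on $t_0$ and $t_1$. Divide Lemma 2(i) at time $t_1+j$ by $(1+\theta c/2)^j$, and sum over $j=1,\dots,J$. Since $(1+\theta c/2)^J\le3$ and $W_t\ge0$, averaging over $t_0,t_1$ gives

$$\frac{aJ}{48}\,\mathbb E\mathcal G_{\hat t}\le\mathbb EW_{t_1}+\mathcal N.$$

Combine this with (18) and (19), using $acJ\ge\eta$ and $cJ\ge1$:

$$\mathbb E\mathcal G_{\hat t}\lesssim\frac1{\eta J}\Big(\frac{J\Delta}T+\frac{\eta\sigma^2}{b_0}\Big)+\frac{\mathcal N}{aJ}\lesssim\frac\Delta{\eta T}+\frac{\sigma^2}{Jb_0}+\frac{q\sigma^2}b.$$

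Finally, $1/J\le\theta^2q$ and $q=\theta L\eta$. □

### A.6 Proof of Corollary 1

**Lower bound.** A budget of $N$ samples allows at most $N/b_0$ steps. Apply Theorem 1 with $b=Qb_0$ and $\omega=1$. Within its horizon, every output has expected squared gradient norm at least $1.8\varepsilon^2$. Hence $N\gtrsim\Gamma\max\{b_0,\sigma^2/(Q\varepsilon^2)\}$.

**Upper bound.** We prove a slightly more general statement. Let $\bar\mu:=\max\{\mu,Q\varepsilon^2/\Delta\}$, and assume only that $Q\le(L/\bar\mu)^{2/3}$. Let $C\ge1$ be the constant in Theorem 2. Apply that theorem with smoothness constant $L':=2^{19}L$ and

$$b=Qb_0,\qquad\theta=\frac1{16}\Big(\frac{\bar\mu}L\Big)^{1/3},\qquad q=\min\Big\{\frac1{25},\frac{b\varepsilon^2}{4C\sigma^2}\Big\},$$

$$\eta=\frac q{\theta L'},\qquad c=\theta q,\qquad T=\Big\lceil\frac{2C\Delta}{\eta\varepsilon^2}\Big\rceil.$$

Then $\theta^3L'/128=\bar\mu\ge\mu$, so (3) holds. Also $\theta^2/b_0\le1/b$, so $\mathbb E\mathcal G_{\hat t}\le\varepsilon^2$.

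We have $T=\Theta(\theta K/q)$, $J=\Theta(1/(\theta^2q))$, and $\theta^3K\ge Q/4096$. Thus $QJ\lesssim T$, and the number of samples is

$$O(b_0T)=O\Big(\frac{L^{2/3}\bar\mu^{1/3}\Delta}{\varepsilon^2}\max\Big\{b_0,\frac{\sigma^2}{Q\varepsilon^2}\Big\}\Big).\tag{20}$$

Under the hypotheses of the corollary, $\bar\mu=\max\{\mu,\varepsilon^2/\Delta\}$ and $Q\le(L/\bar\mu)^{2/3}$. Then (20) is the claimed bound.

For the convex statement after the corollary, take $\mu=0$, $b_0=1$, and $Q=\lfloor K^{2/5}\rfloor$. Then $Q\le(K/Q)^{2/3}=(L/\bar\mu)^{2/3}$, and (20) becomes $O(K^{4/5}+K^{2/5}\sigma^2/\varepsilon^2)$. □

### A.7 Proof of Proposition 1

Let $\rho:=1-c$. With constant averaging, the coefficient $\kappa_{t,k}$ of A.3 equals $\kappa_{t-k}$, where $\kappa_j:=\eta(1-\beta\rho^j)$. Hence $\Sigma_t=\sum_{j=1}^t\kappa_j\le\eta t$.

**(i)** Normalize as in A.3, so that $\eta$ becomes $\eta':=L\eta/3$. Use (6) with no $u$-coordinates and with the single wall $\gamma_0:=K/24+2$. This function is convex and $1$-smooth, and $f(0)\le K/12$. Case B of A.3 now covers every $t$ with $\Sigma_t\le K/24$, and in particular every $t\le K/(24\eta')$.

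Let $k:=n-1=\lfloor\sigma^2/(36b\varepsilon^2)\rfloor$. There are three possibilities.

*If $k=0$,* then $\eta'\le1$ by hypothesis and $T\le K/24$. Case B covers all $t\le T$.

*If $k\ge1$ and $\Sigma_k\ge1$,* use $R_t=\Sigma_{\min\{t,k\}}$. At each time, either $R_t\ge1$ or $\Sigma_t<1$. Cases A and B cover all $t\le T$.

*If $k\ge1$ and $\Sigma_k<1$,* note that for $j\le k$,

$$\kappa_j\ge\eta'(1-\beta)\qquad\text{and}\qquad\kappa_j\ge\eta'(1-\rho^j)\ge\frac{\eta'j}{2k}\min\{1,ck\}.$$

Summing gives $\eta'k(1-\beta)<1$ and $\eta'k\min\{1,ck\}<4$. The second inequality implies $\eta'k<\max\{4,2\sqrt{\eta'/c}\}$. Hence $\eta'k\le4/\chi$. Since $k\ge\sigma^2/(72b\varepsilon^2)$,

$$\frac K{24\eta'}\ge\frac{\chi Kk}{96}\ge\frac{\chi K\sigma^2}{6912\,b\varepsilon^2}\ge T,$$

so Case B again covers all $t\le T$. In each possibility, (2) follows as in A.3.

**(ii)** We work in the original units. Let $f(u,v):=\psi(u)+Lv^2/2$ with $x_0=0$, where

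$$\psi'(u):=-\min\{2\varepsilon,(2\varepsilon+L(E-u))_+\},\qquad E:=\Delta/(4\varepsilon).$$

The components are $f\pm\sigma v$. The initial gap is $\Delta/2+2\varepsilon^2/L\le\Delta$.

As long as $\Sigma_t\le\Delta/(8\varepsilon^2)$, the first coordinate equals $2\varepsilon\Sigma_t\le E$, and its gradient has size $2\varepsilon$. If $x_t$ is $\varepsilon$-stationary, we therefore have

$$\Sigma_t>\Delta/(8\varepsilon^2)\ge1/L.\tag{21}$$

Put $h:=c\eta$. The second coordinate is $-\sum_{k<t}\phi_{t-k}\xi_k$, where

$$\phi_0=0,\qquad\phi_1=h,\qquad\phi_{j+1}+\rho\phi_{j-1}=(1+\rho-hL)\phi_j.$$

Induction gives $\phi_j^2-\phi_{j+1}\phi_{j-1}=h^2\rho^{j-1}$ for $j\ge1$. Square the recurrence, and use this identity together with $(1+\rho-hL)^2\ge(1+\rho)^2-4hL$:

$$(\phi_{j+1}^2-\phi_j^2)-\rho^2(\phi_j^2-\phi_{j-1}^2)+4hL\phi_j^2\ge h^2\rho^j.$$

This also holds for $j=0$ if we set $\phi_{-1}:=0$. Let $\Phi_t:=\sum_{j\le t}\phi_j^2$. Summing over $j<s$, for $1\le s\le t$, gives

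$$\phi_s^2-\rho^2\phi_{s-1}^2+4hL\Phi_t\ge h\kappa_s.$$

Summing over $s\le r$ and then over $r\le t$ gives

$$(1+2ct+4hLt^2)\Phi_t\ge h\sum_{r=1}^t\Sigma_r.\tag{22}$$

Since $\Sigma_t\le\min\{ht^2,\eta t\}$, (21) implies $1\le hLt^2$ and $ct\le hLt^2$. The left side of (22) is thus at most $7hLt^2\Phi_t$.

The sequence $\kappa_j$ is nondecreasing and concave with $\kappa_0=0$, so $\kappa_j\ge j\Sigma_t/t^2$ for $j\le t$. The right side of (22) is thus at least $ht\Sigma_t/6$. It follows that $\Phi_t\ge\Sigma_t/(42Lt)$, and (21) gives

$$\varepsilon^2\ge\mathbb E\|\nabla f(x_t)\|^2\ge\frac{L^2\sigma^2\Phi_t}b\ge\frac{L\Delta\sigma^2}{336\,bt\,\varepsilon^2}.\qquad\square$$
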